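# What Does It Cost Not to Know the Nuisance Response? Moment Geometry, Training Sample Complexity, and Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

To remove a nuisance with a calibration measurement, one must know how the nuisance affects each channel. We determine the cost of learning this from $N$ passive training runs observed in Gaussian white noise of known levels. The responses may be arbitrary measurable functions of an infinite-dimensional nuisance with unknown distribution. We assume that nuisance states are i.i.d. and that the pair of responses lies in a known compact set $K$.

For fixed budgets, if the Kolmogorov widths of $K$ are $O(k^{-s})$, both the law of the disturbance and the optimal calibration correction can be learned with squared error $O(N^{-2s/(2s+1)})$, even when training is noisier than deployment. On Sobolev ellipsoids this rate is minimax. It equals the rate for estimating a single vector, with no logarithmic loss. For every compact convex $K$, the law and a single vector have the same minimax exponent.

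When training and deployment share budgets $n,m$, the minimax squared Hellinger risk on Sobolev ellipsoids has order $\min\{1,e^{\Theta(J)}N^{-2s/(2s+1)}\}$, where $J=(n\vee m)^{1/(2s+1)}$. As these budgets grow, the risk falls from its maximum to zero when $\log N$ crosses the Shannon capacity of the channels. The rates follow from an entropy theorem for moment tensors. We make no claim of computational efficiency.

## 1 Introduction

An auxiliary sensor is often installed to monitor a disturbance whose effect on the main instrument has never been modelled. That effect must then be inferred from earlier runs. In those runs the experimenter did not choose the disturbance and saw it only through noise. How many runs are needed, and how much must be assumed about the response?

We consider the deployment experiment

$$Y=\mathsf Ax+F(\theta)+n^{-1/2}\varepsilon,\qquad Z=G(\theta)+m^{-1/2}\xi. \tag{1.1}$$

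Here $x$ is the target, $\mathsf A$ is a known bounded operator, and $\varepsilon,\xi$ are independent white noises on Hilbert spaces $\mathcal Y,\mathcal Z$. The measurable maps $F,G$ and the law of the nuisance $\theta$ are unknown. We also have $N$ training runs with known targets. After the targets are subtracted, these read

$$V_i=F(\theta_i)+n_0^{-1/2}\varepsilon_i,\qquad Z_i=G(\theta_i)+m_0^{-1/2}\xi_i. \tag{1.2}$$

The states $\theta,\theta_1,\dots,\theta_N$ are i.i.d. and independent of the noises. The four budgets $n,m,n_0,m_0$ are known.

Anonymous (2026) gives a minimax theory for (1.1) with known linear responses. For an unknown response, that paper identifies the attenuation caused by noisy training data and studies a linear correction numerically. It proves no minimax learning rate.

One might expect nonlinear responses to be out of reach. Nonparametric regression has logarithmic rates under Gaussian measurement error (Fan & Truong, 1993). It also has subpolynomial rates with infinite-dimensional inputs (Mas, 2012; Kovachki et al., 2024). Both difficulties are present in (1.2).

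However, deployment does not require $F$ itself. It requires the law of the disturbance $(Y-\mathsf Ax,Z)$, or just the correction $\mathbb E[F(\theta)\mid Z]$. We compare learning these objects with the simplest instance of (1.2), in which the nuisance never changes.

**Contributions.** Throughout, $(F(\theta),G(\theta))$ lies in a known compact set $K$.

(i) If $K$ has Kolmogorov widths $O(k^{-s})$, its moment tensors of order $j$ have metric entropy at most $C^j\epsilon^{-1/s}$ (Theorem 2.2). At any fixed budgets, this gives the learning rate $N^{-2s/(2s+1)}$, which is optimal on Sobolev ellipsoids (Theorem 3.2).

(ii) At fixed budgets and for every compact convex $K$, learning the disturbance law has the same minimax exponent as estimating one point of $K$. The same holds for the correction when $K$ is a product of symmetric convex sets and the acquisition factor is nontrivial (Theorem 3.3).

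(iii) For Sobolev ellipsoids and equal training and deployment budgets, we determine the joint dependence on $N,n,m$, up to constants in the exponential factor. We also locate a sharp threshold at the Shannon capacity (Theorems 4.1 and 4.2). The upper bounds transfer to target recovery (Proposition 5.1).

**Related work.** Carroll et al. (2009) study prediction when training and future covariates have different error laws. A recent preprint gives minimax prediction rates with noisy covariates over source balls (arXiv:2612.42617). Here the response is subject to no linearity or smoothness condition in $\theta$.

The disturbance law is a Gaussian location mixture. Bounds for general mixtures in $\mathbb R^d$ contain powers of $\log N$ that grow with $d$ (Saha & Guntuboyina, 2020). Jia et al. (2023) characterize the optimal rate by the local entropy of the mixture class.

Two results are closest to ours. Doss et al. (2023) use moment tensors to show that a mixture with a *fixed number of components* in $\mathbb R^d$ has the rate of a single Gaussian. Delaigle & Meister (2021) obtain polynomial density rates for functional data contaminated by Wiener noise, over a different class and with a gap between the bounds. We obtain matching bounds with arbitrary mixing laws in infinite dimension.

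The comparison of mixtures through moments follows Wu & Yang (2020). One entropy argument adapts a decomposition of Milman & Pisier (1987). The capacity threshold uses the soft-covering method of Han & Verdú (1993).

## 2 Paired nuisance law and moment geometry

Hilbert spaces are real and separable, and $|\cdot|$ denotes their norms, including on tensor powers. We write $\operatorname{Ent}(T,\epsilon)$ for the logarithm of the least number of closed $\epsilon$-balls covering $T$. For $s>0$, put $q=2s/(2s+1)$. Appendix A lists the standard results used in the proofs.

### 2.1 The paired law and three risks

The unknowns enter both experiments only through the law $\pi$ of

$$w=(F(\theta),G(\theta))\in H=\mathcal Y\oplus\mathcal Z.$$

We allow every $\pi$ in the set $\mathcal P(K)$ of probability measures on $K$.

Let $Q_h$ be the law of white noise shifted by $h$, and let $X$ denote the observed process. Then

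$$L_h=\frac{dQ_h}{dQ_0}=e^{X(h)-|h|^2/2}.$$

With $S=\operatorname{diag}(\sqrt n,\sqrt m)$, the whitened disturbance law and the optimal correction are

$$P_\pi=\int Q_{Sw}\,\pi(dw),\qquad f_\pi(Z)=\mathbb E_\pi[F(\theta)\mid Z].$$

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\in[0,2]$. For estimators based on (1.2), define

$$\mathcal H_N(K)=\inf_{\widehat P}\sup_{\pi\in\mathcal P(K)}\mathbb E\,d_H^2(\widehat P,P_\pi),\qquad
\mathcal C_N(K)=\inf_{\widehat f}\sup_{\pi\in\mathcal P(K)}\mathbb E|\widehat f(Z)-f_\pi(Z)|^2.$$

The variable $Z$ is a fresh deployment measurement. Our benchmark is the *single-vector risk*

$$\mathcal L_N(K)=\inf_{\widehat w}\sup_{w\in K}\mathbb E|\widehat w-w|^2,$$

where one observes $w+N^{-1/2}\xi$ in $H$.

### 2.2 Moments control the deployment experiment

Write $M_j(\pi)=\int w^{\otimes j}\,d\pi$. The next lemma has no dimension factor.

**Lemma 2.1 (Moment comparison).** *Let $h(w)$ and $\varphi(w)$ be bounded measurable Hilbert-valued maps with $|h|\le\rho$. For probability measures $\pi,\pi'$, set*

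$$p=\int L_h\,d\pi,\qquad \delta_j=\Big|\int\varphi\otimes h^{\otimes j}\,d(\pi'-\pi)\Big|.$$

*Then*

$$\int\frac1p\Big|\int\varphi L_h\,d(\pi'-\pi)\Big|^2dQ_0\le e^{3\rho^2}\sum_{j\ge0}\frac{2^j\delta_j^2}{j!}. \tag{2.1}$$

For $\varphi=1$, the left side is a $\chi^2$ divergence and therefore dominates $d_H^2$.

### 2.3 Entropy of the moment bodies

The tensor $M_j(\pi)$ belongs to the *moment body*

$$T_j(K)=\overline{\operatorname{conv}}\{\pm w^{\otimes j}:w\in K\}.$$

**Theorem 2.2 (Entropy of moment bodies).** *Let $s>0$.*

*(i) Suppose $K$ lies in an orthogonal sum $\bigoplus_{a\ge0}H_a$ with projections $\Pi_a$. Suppose that, for some $D\ge1$,*

$$\dim H_a\le D2^a,\qquad \sup_{w\in K}|\Pi_aw|\le\rho2^{-sa}.$$

*Then, with $C$ depending only on $s$,*

$$\operatorname{Ent}(T_j(K),\epsilon)\le C^{D+j}(\rho^j/\epsilon)^{1/s}\qquad(j\ge1,\ \epsilon>0).$$

*(ii) Suppose $K$ is compact and convex, and $\operatorname{Ent}(K,\epsilon)\le(\Lambda/\epsilon)^{1/s}$ for all $\epsilon>0$. For every $0<s'<s$ there is $\Lambda'$ such that*

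$$\operatorname{Ent}(T_j(K),\epsilon)\le\big((\Lambda')^j/\epsilon\big)^{1/s'}\qquad(j\ge1,\ \epsilon>0).$$

Bounding $T_j(K)$ by a tensor product of ellipsoids would lose powers of $\log(1/\epsilon)$ that grow with $j$. Part (i) avoids this loss because a moment is an average of rank-one tensors. Such an average is cheap to describe on blocks where several factors have high frequency. The leading contribution comes from blocks with one high-frequency factor, and these behave like a single vector.

## 3 Minimax rates at fixed budgets

The entropy bounds grow only exponentially in the order $j$, whereas (2.1) discounts that order factorially. We use this difference to estimate all moments at one rate. Constants in this section may depend on $K$ and on the four budgets.

### 3.1 From entropy to estimation

**Proposition 3.1 (One estimator for all deployment budgets).** *Suppose $K$ is compact and $\operatorname{Ent}(T_j(K),\epsilon)\le(\Lambda^j/\epsilon)^{1/s}$ for all $j,\epsilon$. For any $n_0,m_0>0$ there is an estimator $\widehat\pi\in\mathcal P(K)$, not depending on $n,m$, such that for all $n,m>0$,*

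$$\sup_{\pi\in\mathcal P(K)}\mathbb E\Big[d_H^2(P_{\widehat\pi},P_\pi)+|f_{\widehat\pi}(Z)-f_\pi(Z)|^2\Big]\le C_{n,m}N^{-q}.$$

Direct regression of $V_i$ on $Z_i$ estimates the correction appropriate to budget $m_0$. The estimator $\widehat\pi$ gives the correction for budget $m$, including when $m>m_0$.

### 3.2 The exact rate

The Kolmogorov width $d_k(K)$ is the infimum of $\sup_{w\in K}\operatorname{dist}(w,E)$ over subspaces $E$ of dimension at most $k$. Let

$$\mathcal E_s=\Big\{z\in\ell^2:\sum_kk^{2s}z_k^2\le1\Big\}.$$

**Theorem 3.2 (Minimax rate for unknown responses).** *Fix $s>0$ and positive budgets $n,m,n_0,m_0$. If $K$ is compact and $d_k(K)=O(k^{-s})$, then*

$$\mathcal H_N(K)+\mathcal C_N(K)\lesssim N^{-2s/(2s+1)}.$$

*If $K=K_Y\times\mathcal E_s$, where $K_Y$ is $\mathcal E_s$ or the unit ball of a nonzero finite-dimensional space, then*

$$\mathcal H_N(K)\asymp\mathcal C_N(K)\asymp\mathcal L_N(K)\asymp N^{-2s/(2s+1)}.$$

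The index $s$ measures the regularity of the signals that reach the sensors. It places no restriction on how the acquisition disturbance depends on the calibration signal. That dependence may be discontinuous or random.

### 3.3 Arbitrary convex constraints

Widths can give the wrong rate for sparse classes, where nonlinear estimation is needed even for one vector (Donoho & Johnstone, 1998). The comparison with $\mathcal L_N$ still holds for exponents. For a risk sequence $\mathcal R_N$, define

$$\mathsf e(\mathcal R)=\liminf_{N\to\infty}\frac{\log(1/\mathcal R_N)}{\log N}.$$

**Theorem 3.3 (Reduction to a single vector).** *Fix positive budgets. For every compact convex $K\subset H$ with more than one point,*

$$\mathsf e(\mathcal H(K))=\mathsf e(\mathcal L(K)).$$

*If $K=K_Y\times K_Z$, where both factors are compact, convex and symmetric and $K_Y\ne\{0\}$, then $\mathsf e(\mathcal C(K))$ has the same value.*

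Every known exponent for a compact convex class in the white noise model therefore gives the exponent for arbitrary Gaussian mixtures over that class.

## 4 Growing budgets and training sample complexity

A more precise sensor distinguishes more nuisance states, so it leaves more to be learned. We now quantify this effect. In this section,

$$K=\mathcal E_s\times\mathcal E_s,\qquad n_0=n\ge1,\qquad m_0=m\ge1,\qquad J=(n\vee m)^{1/(2s+1)}. \tag{4.1}$$

### 4.1 Joint dependence on runs and budgets

**Theorem 4.1 (Joint minimax bounds).** *Under (4.1), there are $c,C>0$ depending only on $s$ such that, for all $N,n,m\ge1$,*

$$c\min\{1,e^{cJ}N^{-q}\}\le\mathcal H_N(K)\le C\min\{1,e^{CJ}N^{-q}\}.$$

Let $N_{\rm crit}(\epsilon)$ be the least $N$ with $\mathcal H_N(K)\le\epsilon$. For $\epsilon$ below a constant depending on $s$, the theorem gives

$$c\,e^{cJ}\epsilon^{-1-1/(2s)}\le N_{\rm crit}(\epsilon)\le C\,e^{CJ}\epsilon^{-1-1/(2s)}.$$

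The cost is exponential in the number $J$ of coordinates resolved by one run, and polynomial in the accuracy. In particular, the constants in Section 3 cannot be polynomial in the budgets.

### 4.2 A threshold at channel capacity

To first order, the Shannon capacity of the two channels with inputs in $K$ is, in nats,

$$\operatorname{Cap}(n,m)=s\big[(n/q)^{1/(2s+1)}+(m/q)^{1/(2s+1)}\big].$$

**Theorem 4.2 (Capacity threshold).** *Assume (4.1), fix $\delta\in(0,1)$, and let $n,m\to\infty$. Then*

$$\mathcal H_N(K)\longrightarrow
\begin{cases}
2,&\log N\le(1-\delta)\operatorname{Cap}(n,m),\\
0,&\log N\ge(1+\delta)\operatorname{Cap}(n,m).
\end{cases}$$

## 5 Target recovery with a learned law

Let $\mathcal X_0$ be a compact convex target class. An experimenter who knows $\pi$ has minimax risk

$$\mathcal R^*(\pi)=\inf_{\widehat x}\sup_{x\in\mathcal X_0}\mathbb E_{x,\pi}|\widehat x-x|^2.$$

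**Proposition 5.1 (Oracle inequality for the target).** *Let $\widehat\pi$ be a countably valued estimator based on (1.2), and let $\eta>0$. There is a rule $\widehat x$ such that, for all $\pi\in\mathcal P(K)$ and $x\in\mathcal X_0$,*

$$\big(\mathbb E|\widehat x-x|^2\big)^{1/2}\le\mathcal R^*(\pi)^{1/2}+2\operatorname{diam}(\mathcal X_0)\big(\mathbb E\,d_H^2(P_{\widehat\pi},P_\pi)\big)^{1/2}+\eta.$$

The estimators constructed for Sections 3 and 4 are countably valued, so their bounds apply.

For reconstruction by subtraction, the lower bounds transfer too. Suppose $\mathcal Y$ is finite-dimensional and $\mathsf A$ is invertible, and use $\mathsf A^{-1}(Y-\widehat f(Z))$. By orthogonality of conditional expectation, its mean squared error exceeds that obtained with $f_\pi$ by exactly

$$\mathbb E\big|\mathsf A^{-1}(\widehat f(Z)-f_\pi(Z))\big|^2.$$

The minimax excess error of such rules therefore has order $\mathcal C_N(K)$.

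## 6 Conclusion

At fixed budgets and under a compact convex constraint, arbitrary responses to a random nuisance leave the minimax exponent of the disturbance law equal to that of a single vector. On Sobolev ellipsoids the rates agree up to constants. With equal training and deployment budgets on these ellipsoids, the number of runs needed before learning begins is set by channel capacity.

Several questions remain. We have not treated unbounded responses, unknown noise levels, or the sharp dependence on unequal growing budgets. Our lower bounds concern the disturbance law and the correction, and a particular target may need fewer runs. The estimators search over large nets, and attaining these rates efficiently is open.

## References

Anonymous. When does auxiliary calibration improve target recovery? Nuisance geometry, sample complexity, and timing. Under review for ICLR 2027, 2026.

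arXiv:2612.42617. High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. Preprint.

L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

R. J. Carroll, A. Delaigle, and P. Hall. Nonparametric prediction in measurement error models. *J. Amer. Statist. Assoc.*, 104, 2009.

A. Delaigle and A. Meister. Nonparametric density estimation for intentionally corrupted functional data. *Statistica Sinica*, 31, 2021.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 1998.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 51, 2023.

J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Ann. Statist.*, 21, 1993.

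T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39, 1993.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Z. Jia, Y. Polyanskiy, and Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*, 2023.

N. B. Kovachki, S. Lanthaler, and H. Mhaskar. Data complexity estimates for operator learning. Preprint, 2024.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.*, 19, 2019.

A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, 6, 2012.

V. D. Milman and G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.*, 15, 1987.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48, 2020.

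A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.

## A Conventions and cited results

Constants $c,C$ may change between lines. They never depend on $N$ or on the tensor order $j$. For a bounded set $T$ in a finite-dimensional space, let $\operatorname{gw}(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is standard Gaussian. Items (A1)–(A3) can be found in Vershynin (2018).

**(A1) Volume.** For $0<t\le1$, a subset of the unit ball of $\mathbb R^d$ has an internal $t$-net with at most $(3/t)^d$ points. The unit ball lies in twice the convex hull of at most $5^d$ unit vectors.

**(A2) Maurey's lemma.** The absolutely convex hull of $M$ unit vectors has entropy at most $\lceil t^{-2}\rceil\log(2M+1)$ at radius $t$.

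**(A3) Gaussian widths.** Sudakov's inequality states that $\operatorname{Ent}(T,\epsilon)\le C\operatorname{gw}(T)^2/\epsilon^2$. A 1-Lipschitz map does not increase width. A set of $M$ vectors of norm at most $r$ has width at most $r\sqrt{2\log M}$.

**(A4) The $MM^*$ estimate** (Pisier, 1989, Chapters 2–3). For a symmetric convex body $B\subset\mathbb R^d$ with norm $\|\cdot\|_B$, there is an invertible linear map $U$ such that

$$\operatorname{gw}(U^{-1}B)\,\mathbb E\|Ug\|_B\le Cd\log(1+d).$$

**(A5) Wiener chaos** (Janson, 1997). For $t\in H^{\otimes j}$, let $I_j(t)$ be the multiple Wiener integral of its symmetrization. Then

$$\mathbb E_{Q_h}I_j(t)=\langle t,h^{\otimes j}\rangle,\qquad \|I_j(t)\|_{L^4(Q_0)}^2\le3^jj!\,|t|^2.$$

**(A6) The Le Cam–Birgé estimator** (Birgé, 2006). Suppose a family of laws has a Hellinger $\epsilon$-net with $M$ elements. From $N$ i.i.d. observations, one can select a net element with squared Hellinger risk at most $C[\epsilon^2+(1+\log M)/N]$.

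We also use the lemmas of Fano and Assouad, and the rate $\mathcal L_N(\mathcal E_s)\asymp N^{-q}$ (Tsybakov, 2009, Chapters 2–3).

## B Moment comparison and entropy

### B.1 Proof of Lemma 2.1

Put $\nu=\pi'-\pi$ and $a=\int h\,d\pi$. Jensen's inequality gives $p\ge e^{X(a)-\rho^2/2}$. Also,

$$\int L_hL_{h'}e^{-X(a)}\,dQ_0=e^{\langle h-a,h'-a\rangle-|a|^2/2}.$$

Expanding the exponential bounds the left side of (2.1) by

$$e^{\rho^2/2}\sum_{j\ge0}\frac1{j!}\Big|\int\varphi\otimes(h-a)^{\otimes j}\,d\nu\Big|^2.$$

The norm in this sum is at most $\sum_{i\le j}\binom ji\rho^{j-i}\delta_i$. By Cauchy–Schwarz, its square is at most $2^j\sum_{i\le j}\binom ji\rho^{2(j-i)}\delta_i^2$. Dividing by $j!$ and summing over $j$ gives $e^{2\rho^2}\sum_i2^i\delta_i^2/i!$. ∎

### B.2 Proof of Theorem 2.2(i)

By scaling, take $\rho=1$. For $\mathbf a=(a_1,\dots,a_j)\in\mathbb N_0^j$, write

$$\ell=\sum_ia_i,\qquad a_*=\max_ia_i,\qquad r=\ell-a_*.$$

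Let $T_{\mathbf a}=(\Pi_{a_1}\otimes\cdots\otimes\Pi_{a_j})T_j(K)$. This block has radius at most $2^{-s\ell}$. Fix

$$\lambda=\frac1{2+8s},\qquad\kappa=\frac{s\lambda}2,\qquad\eta=\frac\lambda4.$$

We give two covering bounds for each block and then choose between them.

*Dimension bound.* Delete one maximal entry from $\mathbf a$, and let $j_a$ count the remaining entries equal to $a$. Tensors in $T_{\mathbf a}$ are symmetric in those $j_a$ positions. Hence

$$\dim\operatorname{span}T_{\mathbf a}\le D2^{a_*}\prod_a\dim\operatorname{Sym}^{j_a}(H_a).$$

For $0<x\le1/2$, the generating function of symmetric powers gives

$$\dim\operatorname{Sym}^{k}(\mathbb R^d)\le x^{-k}(1-x)^{-d}\le x^{-k}e^{2xd}.$$

Use $x=2^{-(1+\eta)a-1}$ on $H_a$. Since $\sum_aaj_a=r$, the product of dimensions is at most $2^j2^{(1+\eta)r}\exp(D\sum_a2^{-\eta a})$. By (A1), for $0<t<1$,

$$\operatorname{Ent}(T_{\mathbf a},t2^{-s\ell})\le C^{D+j}2^{\ell+\eta r}\log(3/t). \tag{B.1}$$

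*Rank-one bound.* Apply the second assertion of (A1) in each factor. It places $T_{\mathbf a}$ inside $2^{j-s\ell}$ times the absolutely convex hull of at most $5^{jD2^{a_*}}$ unit tensors. By (A2), for $0<t<1$,

$$\operatorname{Ent}(T_{\mathbf a},t2^{-s\ell})\le C^jD\,2^{\ell-r}t^{-2}. \tag{B.2}$$

*Allocation of precision.* Fix an integer $L\ge0$ and put $u=\ell-L$. A multi-index is determined by the position of its first maximum, its other entries, and $u$. Thus, for every $b>0$,

$$\sum_{\mathbf a}2^{-b(|u|+r)}\le j\Big(\sum_{a\ge0}2^{-ba}\Big)^{j-1}\sum_{u\in\mathbb Z}2^{-b|u|}\le C_b^j. \tag{B.3}$$

Cover $T_{\mathbf a}$ at radius $2^{-sL-\kappa(|u|+r)}$. By (B.3), these radii sum to at most $C^j2^{-sL}$. The corresponding relative radius is

$$t=2^{su-\kappa(|u|+r)}.$$

If $t\ge1$, one ball centred at zero suffices. If $t<1$, then $u\le\kappa r/(s-\kappa)\le\lambda r$. This leaves finitely many blocks, in two cases.

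If $|u|\le\lambda r$, use (B.2). We have

$$u-r-2su+2\kappa(|u|+r)\le-r+\lambda(1+4s)r=-r/2.$$

The entropy is therefore at most $C^jD\,2^L2^{-(|u|+r)/4}$.

If $u<-\lambda r$, use (B.1). Here $u+\eta r\le-|u|/2-\lambda r/4$, so the entropy is at most

$$C^{D+j}2^L(1+|u|+r)\,2^{-\lambda(|u|+r)/4}.$$

Both bounds are summable by (B.3). Taking the product of the block covers gives

$$\operatorname{Ent}(T_j(K),C^j2^{-sL})\le C^{D+j}2^L.$$

The radius of $T_j(K)$ is at most $C^j$, so its entropy vanishes for $\epsilon\ge C^j$. For smaller $\epsilon$, take the least $L$ with $C^j2^{-sL}\le\epsilon$. ∎

### B.3 A decomposition by Gaussian width

The following step adapts the argument of Milman & Pisier (1987).

**Lemma B.1.** *Suppose a compact symmetric convex set $K\subset\mathbb R^{2d}$ satisfies $\operatorname{Ent}(K,\delta)\le d$. Then some orthogonal projection $\Pi$ of rank $d$ satisfies*

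$$\operatorname{gw}(\Pi K)\le C\delta\sqrt d\,\log(2d).$$

*Proof.* Let $B$ be the closed $\delta$-neighbourhood of $K$, and choose $U$ by (A4). Let $\sigma$ be the $d$th largest singular value of $U$. Let $E$ be the span of its first $d$ left singular vectors, and let $\Pi$ project onto $E^\perp$. Since $\|\Pi U\|\le\sigma$,

$$\operatorname{gw}(\Pi K)\le\sigma\operatorname{gw}(U^{-1}B).$$

Let $g_E$ be standard Gaussian on $E$, and put $\mu=\mathbb E\|g_E\|_B$. The vector $Ug$ has the law of $\sigma g_E$ plus an independent centred Gaussian. Jensen's inequality gives $\sigma\mu\le\mathbb E\|Ug\|_B$.

By Markov's inequality, $\mathbb P(g_E\in2\mu B)\ge1/2$. The set $2\mu B$ is covered by at most $e^d$ balls of radius $4\mu\delta$. A ball of radius $r$ has Gaussian measure at most $(r\sqrt{e/d})^d$ in $E$. Hence $\mu\ge c\sqrt d/\delta$. Combining these estimates with (A4) proves the lemma. ∎

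### B.4 Proof of Theorem 2.2(ii)

We may replace $K$ by $\operatorname{conv}(K\cup-K)$. Its points have the form $tw-(1-t)w'$, so the entropy hypothesis survives with a larger $\Lambda$. We repeatedly use

$$\sum_{\mathbf a\in\mathbb N_0^j}2^{-b\ell}\le C_b^j\qquad(b>0).$$

*Case $s\le1/2$.* Successive nets of $K$ give an expansion $w=\sum_{a\ge0}g_a(w)$. The map $g_a$ takes at most $\exp(C2^a)$ values, each of norm at most $C2^{-sa}$.

Expand $w^{\otimes j}$ and split the sum at $\ell=L$. The terms with $\ell>L$ have total norm at most

$$C^j\sum_{\mathbf a:\ell>L}2^{-s\ell}\le C^j2^{-s'L}.$$

By (A3), the absolutely convex hull of the remaining sums has width at most

$$C^j\sum_{\mathbf a:\ell\le L}2^{-s\ell}(j2^\ell)^{1/2}\le C^j2^{(1/2-s')L}.$$

Sudakov's inequality gives $\operatorname{Ent}(T_j(K),C^j2^{-s'L})\le C2^L$. Choose $L$ as in Appendix B.2.

*Case $s>1/2$.* It suffices to work in dimension $2^k$ with constants independent of $k$. Indeed, finite-rank projections approximate the identity uniformly on $K$ and do not increase entropy.

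Choose $1/2<s_1<s_2<s$ and $\eta>0$ with $s_1/(1+2\eta)>s'$. Apply Lemma B.1 with $\delta=\Lambda d^{-s}$. Then project $K$ onto the complementary subspace and repeat. This gives an orthogonal decomposition with

$$\dim H_a\le2^a,\qquad\operatorname{gw}(\Pi_aK)\le C2^{(1/2-s_2)a}.$$

Fix $\mathbf a$. Let $K_i=\Pi_{a_i}K$ have radius $r_i$. By symmetry, $r_i\le C\operatorname{gw}(K_i)$. For $v_i,v_i'\in K_i$, telescoping gives

$$\Big|\bigotimes_iv_i-\bigotimes_iv_i'\Big|^2\le j\sum_i\Big(\prod_{l\ne i}r_l^2\Big)|v_i-v_i'|^2.$$

The Lipschitz comparison in (A3) therefore yields

$$\operatorname{gw}(T_{\mathbf a})\le\sqrt j\sum_i\operatorname{gw}(K_i)\prod_{l\ne i}r_l\le C^j2^{(1/2-s_2)\ell}.$$

The blocks with $\ell>L$ have total width at most $C^j2^{(1/2-s_1)L}$. Those with $\ell\le L$ have total dimension at most $C^j2^{(1+\eta)L}$. Cover the first group by (A3) and the second by (A1). We obtain

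$$\operatorname{Ent}(T_j(K),C^j2^{-s_1L})\le C2^L+C^j2^{(1+\eta)L}(1+L)\le C^j2^{(1+2\eta)L}.$$

Choosing $L$ as before proves the assertion with $s_1/(1+2\eta)$, and hence with $s'$. ∎

## C Estimation and lower bounds at fixed budgets

### C.1 Proof of Proposition 3.1

*Estimating one moment.* Whitening the training data changes norms on $H^{\otimes j}$ by factors between $C^{-j}$ and $C^j$. In this step we may therefore take $n_0=m_0=1$.

Let $R=\sup_K|w|$, and enlarge $\Lambda$ so that $\Lambda\ge R$. For a unit tensor $t$, the statistic $I_j(t)$ of one run has mean $\langle t,M_j(\pi)\rangle$. Since $\|L_w\|_{L^2(Q_0)}\le e^{R^2/2}$, Cauchy–Schwarz and (A5) bound its variance by $v_j=B^jj!$ for a constant $B$. Take $B\ge R^2$, and put

$$\epsilon_j^2=\Lambda^{2j(1-q)}(v_j/N)^q.$$

If $\epsilon_j\ge\Lambda^j$, set $\widehat M_j=0$. Otherwise let $k=\lceil(\Lambda^j/\epsilon_j)^{1/s}\rceil$, so that $kv_j/N\le2\epsilon_j^2$. If $4k>N$, again set $\widehat M_j=0$; then $|M_j(\pi)|^2\le v_j\le8\epsilon_j^2$.

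In the remaining case we use median-of-means selection (see Lugosi & Mendelson, 2019). Take an $\epsilon_j$-net of $T_j(K)$ with at most $e^k$ points. By convexity, we may take the points in $T_j(K)$. Let $\mathcal U$ consist of the unit directions joining pairs of net points.

Form $4k$ disjoint groups of $\lfloor N/(4k)\rfloor$ runs. For $t\in\mathcal U$, let $\widehat\mu(t)$ be a median of the group averages of $I_j(t)$. Each group average has variance at most $16\epsilon_j^2$. Put

$$\Xi=\max_{t\in\mathcal U}|\widehat\mu(t)-\langle t,M_j(\pi)\rangle|,$$

with $\Xi=0$ if $\mathcal U$ is empty. An error above $4y\epsilon_j$ requires at least $2k$ groups to have such an error. Chebyshev's inequality and a union bound give, for $y\ge4$,

$$\mathbb P(\Xi>4y\epsilon_j)\le e^{2k}2^{4k}y^{-4k}\le(4/y)^4.$$

Hence $\mathbb E\Xi^2\le C\epsilon_j^2$.

Let $\widehat M_j$ minimize $\max_{t\in\mathcal U}|\widehat\mu(t)-\langle t,M\rangle|$ over net points $M$. Let $M^*$ be a net point within $\epsilon_j$ of $M_j(\pi)$. The direction joining $M^*$ and $\widehat M_j$ shows that $|\widehat M_j-M^*|\le2(\Xi+\epsilon_j)$. In all cases, after undoing the whitening,

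$$\mathbb E|\widehat M_j-M_j(\pi)|^2\le C^j(j!)^qN^{-q}. \tag{C.1}$$

*Combining the moments.* Give sequences of tensors the Hilbert norm

$$\|M\|_*^2=\sum_{j\ge1}(j!)^{-(1+q)/2}|M_j|^2.$$

Since $q<1$, (C.1) implies $\mathbb E\|\widehat M-M(\pi)\|_*^2\le CN^{-q}$.

Fix a countable subset of $\mathcal P(K)$ whose moment sequences are dense among those of $\mathcal P(K)$. Let $\widehat\pi$ be its first element whose distance from $\widehat M$ is within $1/N$ of the infimum. The triangle inequality gives

$$\mathbb E\|M(\widehat\pi)-M(\pi)\|_*^2\le CN^{-q}. \tag{C.2}$$

*Passing to deployment.* For every fixed $b>0$,

$$b^j/j!\le C_b\,((j+1)!)^{-(1+q)/2}\qquad(j\ge0). \tag{C.3}$$

Lemma 2.1 with $h=Sw$ and $\varphi=1$, together with (C.2) and (C.3), proves the Hellinger bound.

For the correction, write $w=(y,z)$ and take $h=\sqrt m\,z$. Then $f_\pi=g/p$, where $p=\int L_h\,d\pi$ and $g=\int yL_h\,d\pi$. Define $\widehat p,\widehat g$ from $\widehat\pi$ in the same way. We have

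$$p\,(f_{\widehat\pi}-f_\pi)=\widehat g-g-f_{\widehat\pi}(\widehat p-p),\qquad|f_{\widehat\pi}|\le\sup_K|w|.$$

Consequently,

$$\int|f_{\widehat\pi}-f_\pi|^2p\,dQ_0\le C\int\frac{|\widehat g-g|^2+|\widehat p-p|^2}{p}\,dQ_0.$$

Apply Lemma 2.1 with $\varphi=y$ and with $\varphi=1$. In the first case, $\delta_j\le m^{j/2}|M_{j+1}(\widehat\pi)-M_{j+1}(\pi)|$. Equations (C.2) and (C.3) finish the proof. ∎

### C.2 Comparison with the single-vector problem

**Lemma C.1.** *At fixed budgets, $\mathcal H_N(K)\ge c\mathcal L_N(K)$ for compact convex $K$. For the products in Theorem 3.3, also $\mathcal C_N(K)\ge c\mathcal L_N(K)$.*

*Proof.* Shrinking a convex set towards one of its points by the factor $b^{-1/2}$ shows that

$$\mathcal L_{bN}(K)\ge\mathcal L_N(K)/b\qquad(b\ge1). \tag{C.4}$$

Restrict to $\pi=\delta_w$. By sufficiency, the training data can be simulated from $w+(bN)^{-1/2}\xi$, where $b=\max\{1,n_0,m_0\}$. On the bounded set $K$,

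$$d_H^2(Q_{Sw},Q_{Sw'})=2\big(1-e^{-|S(w-w')|^2/8}\big)\ge c|w-w'|^2.$$

Projecting $\widehat P$ onto this family at most doubles its error. With (C.4), this proves the first claim.

For the second claim, first take $\pi=\delta_{(y,0)}$. Then $f_\pi=y$, so $\mathcal C_N(K)\ge c\mathcal L_N(K_Y)$.

Next fix $y_0\in K_Y\setminus\{0\}$, and let $\pi$ be uniform on $\pm(y_0,z)$, with $z\in K_Z$. Even if the training signs are revealed, the data are equivalent to $z+(m_0N)^{-1/2}\xi$. With $h=\sqrt m\,z$,

$$f_\pi=y_0\tanh X(h),\qquad p=e^{-|h|^2/2}\cosh X(h)\ge c.$$

For $h,h'$ in a bounded set, choose $T$ so that $\Omega=\{|X(h)|\vee|X(h')|\le T\}$ has $Q_0(\Omega^c)\le1/12$. Cauchy–Schwarz gives

$$\mathbb E_{Q_0}[X(h-h')^2\mathbf 1_\Omega]\ge|h-h'|^2/2.$$

The derivative of $\tanh$ is bounded below on $[-T,T]$. Therefore

$$\|\tanh X(h)-\tanh X(h')\|_{L^2(Q_0)}\ge c|h-h'|.$$

Projection onto this family gives $\mathcal C_N(K)\ge c\mathcal L_N(K_Z)$. Finally, $\mathcal L_N(K)\le\mathcal L_N(K_Y)+\mathcal L_N(K_Z)$. ∎

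### C.3 Proof of Theorem 3.2

Choose subspaces $E_a$ of dimension at most $2^a$ that approximate $K$ within $C2^{-sa}$. Put $H_0=E_0$ and

$$H_a=(E_0+\dots+E_a)\ominus(E_0+\dots+E_{a-1}).$$

These spaces satisfy Theorem 2.2(i) with $D=1$. Proposition 3.1 gives the upper bounds.

The stated products have widths $O(k^{-s})$ and satisfy $\mathcal L_N(K)\ge\mathcal L_N(\mathcal E_s)\ge cN^{-q}$. Lemma C.1 completes the proof. ∎

### C.4 Proof of Theorem 3.3

By Lemma C.1, neither learning exponent exceeds $\mathsf e(\mathcal L(K))$. The latter is at most one because $K$ contains a segment. If it is zero, the result follows because the risks are bounded.

Otherwise take $0<q<\mathsf e(\mathcal L(K))$ and write $q=2s/(2s+1)$. Then $\mathcal L_N(K)\le CN^{-q}$. For $0<\epsilon\le1$, choose $N\asymp\epsilon^{-2/q}$ with $\mathcal L_N(K)\le\epsilon^2/100$.

Consider $M$ points of $K$ in a ball of radius $\epsilon$, with pairwise distances above $\epsilon/2$. A nearly minimax estimator identifies each of them with probability at least $3/4$. Fano's inequality gives

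$$\tfrac34\log M\le N\epsilon^2/2+\log2\le C\epsilon^{-1/s}.$$

Thus $\operatorname{Ent}(K,\epsilon/2)\le\operatorname{Ent}(K,\epsilon)+C\epsilon^{-1/s}$. Summing over dyadic scales gives $\operatorname{Ent}(K,\epsilon)\le C\epsilon^{-1/s}$.

Theorem 2.2(ii) and Proposition 3.1 now bound both learning risks by $CN^{-2s'/(2s'+1)}$ for every $s'<s$. Let $s'\uparrow s$, and then let $q\uparrow\mathsf e(\mathcal L(K))$. ∎

## D Growing budgets

We use whitened coordinates $h=Sw$. Constants depend only on $s$.

### D.1 Proof of Theorem 4.1

*Upper bound.* Let $D=\lceil J\rceil$. Let $H_0$ contain the first $D$ coordinates of each channel. For $a\ge1$, let $H_a$ contain those with indices in $(D2^{a-1},D2^a]$. On $SK$,

$$|\Pi_ah|\le C\sqrt D\,2^{-sa}\qquad(a\ge1).$$

The set $\Pi_0SK$ lies in an ellipsoid with semiaxes $\sqrt{2D}\,(D/k)^s$, $k\le D$, each occurring twice. Since $D^D/D!\le e^D$, comparison of volumes covers it by $M_0\le e^{CD}$ balls of radius $\sqrt D$.

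Partition $SK$ accordingly into $M_0$ Borel cells. After translation, each cell lies in the ball of radius $\rho=C\sqrt D$ and satisfies Theorem 2.2(i) with parameters $2D,\rho$. Translation preserves Hellinger distances.

For $0<\epsilon\le1$, put

$$\epsilon_j=\epsilon\,e^{-2\rho^2}2^{-j}\sqrt{j!}.$$

Suppose two laws on a translated cell have $j$th moments within $\epsilon_j$ for all $j\ge1$. By Lemma 2.1, their Gaussian mixtures are within Hellinger distance $\epsilon$. The mixtures over one cell therefore have an internal $\epsilon$-net of logarithmic size at most

$$\sum_{j\ge1}C^{D+j}(2\rho^j/\epsilon_j)^{1/s}\le e^{CD}\epsilon^{-1/s}.$$

The last step uses $x^j/\sqrt{j!}\le2^{-j}e^{2x^2}$ with $x=C\rho$.

A general mixture has the form $\sum_{i\le M_0}\alpha_iP_i$, where $P_i$ comes from cell $i$. Moreover,

$$d_H\Big(\sum_i\alpha_iP_i,\sum_i\alpha_i'P_i'\Big)\le|\sqrt\alpha-\sqrt{\alpha'}|+\max_id_H(P_i,P_i').$$

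Cover the vectors $\sqrt\alpha$ by (A1). The full family then has a $2\epsilon$-net of logarithmic size at most $e^{CD}\epsilon^{-1/s}$.

If $N\ge e^{CD}$, apply (A6) with $\epsilon^2=(e^{CD}/N)^q$. Otherwise use $d_H^2\le2$.

*Lower bound.* By symmetry assume $m\ge n$, and set the acquisition response to zero. We construct many separated clusters, each carrying its own estimation problem.

Let $d=\lfloor c_0J\rfloor$, with $c_0\le1$ small enough that $64d^{2s+1}\le m/2$. Greedy selection and Hoeffding's inequality give $M=\lceil e^{d/8}\rceil$ points $z_i\in\{-8,8\}^d$ with pairwise Hamming distances at least $d/4$. If $d=0$, there is one cluster.

Let $\widehat i$ be the index of the point $z_i$ nearest to the first $d$ observed coordinates. Let $p_{il}$ be the probability that $\widehat i=l$ when the true cluster is $i$. For $i\ne l$,

$$p_{il}\le e^{-|z_i-z_l|^2/8}\le e^{-8d}.$$

The off-diagonal entries of each row and each column therefore sum to at most $1/4$.

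Put $k=\lceil(N/M)^{1/(2s+1)}\rceil$ and $\beta^2=c_1k^{-2s-1}$. For $\omega\in\{-1,1\}^{M\times k}$, place $v_i=\beta\omega_i$ on coordinates $d+1,\dots,d+k$. For small $c_1$ we have $|v_i|\le1$ and

$$\beta^2k(d+k)^{2s}\le c_1(d+1)^{2s}\le m/2.$$

Hence $P_\omega=M^{-1}\sum_iQ_{z_i+v_i}$ is admissible. By convexity of relative entropy, flipping one sign gives an $N$-sample divergence of at most $2N\beta^2/M\le2c_1$.

For two sign arrays $\omega,\omega'$, write $\Delta_i=v_i-v_i'$ and $\delta^2=M^{-1}\sum_i|\Delta_i|^2$. Consider the statistic $\psi=X(\Delta_{\widehat i})$. Given the cluster, $\widehat i$ is independent of the coordinates beyond $d$. The row and column bounds give

$$\mathbb E_\omega\psi-\mathbb E_{\omega'}\psi=\frac1M\sum_{i,l}p_{il}\langle\Delta_l,\Delta_i\rangle\ge\frac{\delta^2}2.$$

They also give $\mathbb E\psi^2\le5\delta^2/2$ under either law. By Cauchy–Schwarz,

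$$\frac{\delta^2}2\le d_H(P_\omega,P_{\omega'})\big(2\mathbb E_\omega\psi^2+2\mathbb E_{\omega'}\psi^2\big)^{1/2}.$$

Thus $d_H^2(P_\omega,P_{\omega'})\ge\delta^2/40$, which is $\beta^2/(10M)$ times the Hamming distance.

Project any estimator onto this family and apply Assouad's lemma to the $Mk$ signs. For small $c_1$,

$$\mathcal H_N(K)\ge c\,k\beta^2\ge c\min\{1,(M/N)^q\}.$$

Since $M\ge e^{(c_0J-1)/8}$, the result follows. ∎

### D.2 Proof of Theorem 4.2

*Water filling.* For the channel with budget $m$, define $D$ and $v_k$ by

$$\sum_k(D^{2s}-k^{2s})_+=m,\qquad v_k=((D/k)^{2s}-1)_+.$$

Then $\sum_kk^{2s}v_k=m$. As $m\to\infty$,

$$D\sim(m/q)^{1/(2s+1)},\qquad\Gamma_m:=\tfrac12\sum_k\log(1+v_k)\sim sD.$$

Let $Q=\bigotimes_kN(0,1+v_k)$. Under $Q_h$, the variable $\iota_h=\log(dQ_h/dQ)$ has mean and variance

$$\Gamma_m+\frac12\sum_k\frac{h_k^2-v_k}{1+v_k}
\qquad\text{and}\qquad
\sum_k\frac{v_k^2/2+h_k^2}{(1+v_k)^2}.$$

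For $h\in\sqrt m\,\mathcal E_s$,

$$\sum_k\frac{h_k^2}{1+v_k}\le\frac m{D^{2s}}=\sum_k\frac{v_k}{1+v_k}\le D.$$

The mean is therefore at most $\Gamma_m$, and the variance is at most $3D/2$.

Now take products over the two channels, and put $\Gamma=\Gamma_n+\Gamma_m\sim\operatorname{Cap}(n,m)$. Since $\delta$ is arbitrary, it suffices to prove the theorem with $\Gamma$ in place of $\operatorname{Cap}(n,m)$.

*Above capacity.* Chebyshev's inequality gives

$$\alpha:=\sup_{h\in SK}Q_h\big(\iota_h>(1+\delta/3)\Gamma\big)\longrightarrow0.$$

The truncated density $g_h=e^{\iota_h}\mathbf 1\{\iota_h\le(1+\delta/3)\Gamma\}$ satisfies $\int g_h^2\,dQ\le e^{(1+\delta/3)\Gamma}$.

Draw $M=\lceil e^{(1+2\delta/3)\Gamma}\rceil$ independent atoms from any mixing law. The average of their truncated densities has expected $L^1(Q)$ distance at most $e^{-\delta\Gamma/6}$ from its mean. Every $P_\pi$ is therefore within $L^1$ distance $2\alpha+e^{-\delta\Gamma/6}$ of an equally weighted mixture with $M$ atoms.

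Move each atom to a $1/\Gamma$-net of $SK$. This changes the mixture by at most $1/\Gamma$ in $L^1$. By Theorem 2.2(i) with $j=1$, that net has logarithmic size polynomial in $\Gamma$.

Since $d_H^2$ is at most the $L^1$ distance, the mixture family has a Hellinger $o(1)$-net of logarithmic size $M\Gamma^{O(1)}$. This is $o(N)$ when $N\ge e^{(1+\delta)\Gamma}$. Now (A6) gives $\mathcal H_N(K)\to0$.

*Below capacity.* In each channel, draw independent coordinates $h_k\sim N(0,(1-\delta/4)v_k)$. For the channel with budget $m$, the sum $\sum_kk^{2s}h_k^2$ has mean $(1-\delta/4)m$ and variance $O(m^2/D)$. The other channel is similar. Thus $h\in SK$ with probability tending to one.

Let $Q'=\mathbb E_hQ_h$. Under the joint law of $h$ and the observation, $\log(dQ_h/dQ')$ has mean

$$\tfrac12\sum\log\big(1+(1-\delta/4)v_k\big)\ge(1-\delta/4)\Gamma,$$

where the sum runs over both channels. Its variance is $O(\Gamma)$, because each active coordinate contributes at most $2$. Define

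$$A_h=\{dQ_h/dQ'>e^{(1-\delta/2)\Gamma}\}.$$

Then $\mathbb E_hQ_h(A_h)\to1$.

These likelihood ratios depend on finitely many coordinates and average to one over $h$ at every observation $X$. By Markov's inequality,

$$\mathbb P_h(X\in A_h)\le e^{-(1-\delta/2)\Gamma}\qquad\text{for every }X.$$

Conditioning on $h\in SK$ preserves the preceding limit and eventually at most doubles this bound.

Let the mixing law be uniform on $M=\lceil e^{(1-3\delta/4)\Gamma}\rceil$ independent conditioned draws $h_1,\dots,h_M$. Suppose $N\le e^{(1-\delta)\Gamma}$. Let $A$ be the union of $A_{h_i}$ over the indices not sampled in training. Given the sampled indices, the remaining atoms are independent of any estimator $\widehat P$. Therefore

$$\mathbb E\,P_\pi(A)\ge(1-N/M)(1-o(1))\to1,\qquad
\mathbb E\,\widehat P(A)\le2Me^{-(1-\delta/2)\Gamma}\to0,$$

uniformly over estimators. The Hellinger affinity of $\widehat P$ and $P_\pi$ is at most $\widehat P(A)^{1/2}+P_\pi(A^c)^{1/2}$. Its expectation tends to zero, so $\mathcal H_N(K)\to2$. ∎

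## E Transfer to target risk

*Proof of Proposition 5.1.* By projection, rules may be assumed to take values in $\mathcal X_0$. Under $(x,\pi)$, the whitened data have law $P_\pi$ translated by $(\sqrt n\,\mathsf Ax,0)$. A common translation preserves Hellinger distance.

For a fixed rule, apply the $L^2$ triangle inequality to $|\widehat x-x|$ times the square root of each density. This gives

$$\Big|\big(\mathbb E_{x,\pi}|\widehat x-x|^2\big)^{1/2}-\big(\mathbb E_{x,\pi'}|\widehat x-x|^2\big)^{1/2}\Big|\le\operatorname{diam}(\mathcal X_0)\,d_H(P_\pi,P_{\pi'}).$$

Taking suprema over targets and infima over rules shows that $|\mathcal R^*(\pi)^{1/2}-\mathcal R^*(\pi')^{1/2}|$ obeys the same bound.

For each value of $\widehat\pi$, choose a rule whose worst root risk under that law is at most $\mathcal R^*(\widehat\pi)^{1/2}+\eta$. Conditionally on the training data, its root risk under $(x,\pi)$ is at most

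$$\mathcal R^*(\pi)^{1/2}+2\operatorname{diam}(\mathcal X_0)\,d_H(P_{\widehat\pi},P_\pi)+\eta.$$

Taking the $L^2$ norm over the training data proves the proposition. ∎
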